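# On the Size of Linear Programs for Reoptimizing Multi-Class Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When misclassification costs change, an $n$-class classifier can be adapted by rescaling its confidences. Deng, Bourke, Scott, Schapire and Vinodchandran found an optimal rescaling on $m$ examples by enumerating $m^{O(n^2)}$ configurations, and proposed a small linear program as a heuristic substitute. We show that linear programming can do little better than careful enumeration. For every sufficiently large fixed $n$ and all large $m$, there is a data set on which any linear program that computes the optimal cost for every cost matrix, with the costs entering only its objective, has at least $m^{n-o(n)}$ inequalities. Since $O(m^{n-1})$ inequalities always suffice, the exponent is asymptotically tight. If a small additive error $\xi\ge 1/m$ in average cost is allowed, the worst-case size is $(1/\xi)^{n-o(n)}$. No complexity assumption is used. We also show, for each $n\ge4$, that the multi-class ROC convex hull can have $m^{n-1-\delta_n}$ vertices up to a constant factor, where $\delta_n$ is exponentially small in $n$.

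**Keywords:** ROC convex hull, classifier reoptimization, extended formulations, nonnegative rank.

## 1 Introduction

We ask how compactly one can represent the ways of adapting a learned classifier to new costs. A *data set* consists of $m$ examples. Example $i$ has a label $y_i\in\{1,\dots,n\}$ and confidences $f_{i1},\dots,f_{in}\ge0$, not all zero. Given costs $c$, the reoptimization problem is to choose positive weights $w=(w_1,\dots,w_n)$ minimizing

$$\sum_{i=1}^m c\Big(y_i,\ \operatorname*{argmax}_{1\le j\le n} w_jf_{ij}\Big)=\langle c,N(w)\rangle. \tag{1}$$

Here $N(w)$ is the *confusion matrix*: $N(w)_{yj}$ counts the examples of label $y$ that are predicted as $j$.

The data stay fixed while the costs change, so it is natural to process the data once and reuse the result. With two classes, one stores the convex hull of the ROC curve. With more classes, the analogous object is the *ROC polytope*, the convex hull of all the matrices $N(w)$. Every new cost matrix is a linear objective over this polytope.

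Deng et al. (2006) proved that the decision version of (1) is NP-complete and solved the problem in time $m^{O(n^2)}$. To avoid this running time they proposed, among other heuristics, a linear relaxation with $O(mn)$ constraints, in which $c$ appears only in the objective. Their results leave room for a much better program of this kind. Auxiliary variables can shrink the description of a polytope exponentially, and the ROC polytope has dimension below $n^2$. One might therefore hope for an exact program of size $C_n m^{O(1)}$.

We show that, for large $n$, the worst-case size is instead $m^{n-o(n)}$. More precisely, there is an absolute constant $\alpha>0$ such that, for all sufficiently large fixed $n$ and all large $m$, it lies between

$$m^{\,n-n^{1-\alpha}}\qquad\text{and}\qquad O(m^{n-1}).$$

The lower bound allows the constraints to depend on the data in any way, as long as they do not depend on the costs. For costs in $[0,1]$ and a sufficiently small additive error $\xi\ge1/m$ per example, both bounds hold with $1/\xi$ in place of $m$. For the more restricted method of storing a list of operating points, we prove a sharper bound that applies to every $n\ge4$.

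Section 2 reviews earlier work, and Section 3 proves the lower bound. Section 4 gives the elementary upper bound. Section 5 treats lists of operating points, and Section 6 concludes.

## 2 Related Work

Provost and Fawcett (2001) used the ROC convex hull to prepare a binary classifier for unknown costs, and Srinivasan (1999) located optimal multi-class classifiers on the corresponding hull. Lachiche and Flach (2003) posed (1) and gave a hill-climbing heuristic. The work closest to ours is that of Deng et al. (2006), later published as Bourke et al. (2008). Narasimhan et al. (2022) optimize more general metrics over convex sets of confusion matrices. We know of no earlier lower bound on the size of linear programs for (1).

Yannakakis (1991) related the size of linear programs to nonnegative rank, and Braun et al. (2015) extended the connection to approximation. It has led to strong bounds for combinatorial polytopes (Fiorini et al., 2015; Rothvoß, 2017), most recently to bounds exponential in the dimension (Pelleriti & Pokutta, 2026). These concern 0/1 polytopes of growing dimension, whereas our dimension stays fixed as $m$ grows.

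In fixed dimension, the strongest published lower bounds that we know are of the order of the square root of the number of vertices (Fiorini et al., 2012; Padrol, 2016). Kwan et al. (2022) showed that this order is correct for random polytopes. They obtained an almost linear bound by letting the dimension grow slowly. Our problem requires an almost linear bound in fixed dimension, for polytopes that can be realized by confusion matrices of few examples.

Several ideas in the proof come from elsewhere. The rank bound is a corruption, or hyperplane separation, argument (Razborov, 1992; Rothvoß, 2017). Composing a nonnegative function with a gadget follows the lifting method of Chan et al. (2016) and Göös et al. (2016). Hatami et al. (2020) used inner products in constant dimension to obtain small discrepancy. The zeros of our polynomial form a bramble (Seymour & Thomas, 1993), and the random map in Lemma 6 is a list-recoverable code. All the statements we need are proved below.

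## 3 Hardness for Linear Programs

A positive weight vector is *generic* if every argmax in (1) is unique. We consider only generic vectors. Breaking ties by a fixed order of the classes gives no further confusion matrices, since it amounts to a small perturbation of $w$. A *cost matrix* is a matrix $c\in[0,1]^{n\times n}$ with zero diagonal, and $\mathrm{OPT}(c)$ is the minimum of (1).

**Definition 1.** A *formulation* for a data set is a polyhedron $Q$, in any dimension, together with an affine map $\pi$ into $\mathbb R^{n\times n}$. Its *size* is the number of inequalities describing $Q$; equations are not counted. It has *error* $\xi$ if, for every cost matrix $c$,

$$|\mathrm{LP}(c)-\mathrm{OPT}(c)|\le\xi m,\qquad\text{where }\ \mathrm{LP}(c)=\min_{x\in Q}\langle c,\pi(x)\rangle .$$

Every extended formulation of the ROC polytope has error $0$. The relaxation in Section 5.1.1 of Deng et al., without its regularizer, is a formulation in this sense. So is any strengthening of it by variables and constraints that do not depend on $c$.

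**Theorem 1.** *There are absolute constants $\alpha>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is $\xi_n>0$ such that, whenever $1/m\le\xi\le\xi_n$, there is a data set with $n$ classes and $m$ examples for which every formulation of error $\xi$ has size at least*

$$(1/\xi)^{\,n-n^{1-\alpha}} .$$

*In particular, for $m\ge1/\xi_n$, exact formulations can require size $m^{n-n^{1-\alpha}}$.*

We will write the logarithm of each weight as a string of digits. Examples compare two weights at a time, so they see only differences of these strings. Section 3.2 arranges the digits so that the differences reveal the pairs of digits along the edges of a sparse expander. Sections 3.3–3.5 construct a family of nonnegative functions of such pairs that has almost full nonnegative rank. Section 3.6 realizes the family by cost matrices.

**Parameters.** Let $\alpha_0>0$ be a small absolute constant, chosen in Section 3.6, and let $n$ be sufficiently large. Let $K$ be the power of two with $n^{\alpha_0}/2<K\le n^{\alpha_0}$, and put

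$$\varepsilon=1/K,\quad t=K^5,\quad b=K^{17},\quad k=K^{19},\quad \ell=2Kk^2,\quad h=5\ell(b+1),\quad \Lambda=4k^2 .$$

For a prime $p$, put

$$X=p^h,\qquad q=X^{k^2},\qquad T=\lceil\log_2p\rceil .$$

We fix $n$ and let $p\to\infty$. Constants in $O(\cdot)$ may depend on $n$, and all inequalities are asserted for sufficiently large $p$.

### 3.1 From Formulations to Factorizations

For a nonnegative matrix $M$, possibly with infinitely many rows, $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. The following is a version of Yannakakis's argument.

**Lemma 1.** *Suppose a data set has a formulation of size $R$ and error $\xi$. Let $(c_a)$ be cost matrices, let $(w_z)$ be generic weight vectors, and let $\theta_a\le \mathrm{OPT}(c_a)-n^2\xi m$. Then the matrix with entries $\langle c_a,N(w_z)\rangle-\theta_a$ has nonnegative rank at most $R+n^2$.*

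*Proof.* Ignore diagonal entries throughout. Let $N'_z$ be $N(w_z)$ with $\xi m$ added to each entry.

There is $x_z\in Q$ with $\pi(x_z)\le N'_z$ entrywise. Otherwise, separating $N'_z$ from the polyhedron $\pi(Q)+\mathbb R_{\ge0}^{n(n-1)}$ gives $c\ge0$, with entries summing to $1$, such that $\mathrm{LP}(c)>\langle c,N'_z\rangle\ge \mathrm{OPT}(c)+\xi m$.

Now $\langle c_a,N(w_z)\rangle-\theta_a$ equals

$$\langle c_a,N'_z-\pi(x_z)\rangle+\big[\langle c_a,\pi(x_z)\rangle-\mathrm{LP}(c_a)\big]+\big[\mathrm{LP}(c_a)-\xi m\|c_a\|_1-\theta_a\big].$$

The first term has nonnegative rank at most $n(n-1)$. By duality, the second is a nonnegative combination of the $R$ slacks of $x_z$, with coefficients depending only on $a$. The third is nonnegative and depends only on $a$. ∎

### 3.2 Slots and Visibility

Let $n'$ be the largest multiple of $t^2$ not exceeding $(1-\varepsilon)n$, so that $n'\ge(1-2\varepsilon)n$. We call classes $1,\dots,n'$ *active* and classes $n'+1,\dots,n-1$ *spare*. Class $n$ is a reference.

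Each active class $i$ has $t$ digit positions, of which a set $B_i$ is left blank. Identify the positions with the field $\mathbb F_t$ and fix a subset of size $\varepsilon t$. Assign each of the $t^2$ affine maps of $\mathbb F_t$ to equally many active classes, and let $B_i$ be the preimage of the fixed subset under the map of class $i$. For a uniformly random active $i$, the events $l\in B_i$ are pairwise independent and have probability $\varepsilon$.

A *slot* is a pair $(i,l)$ with $i$ active and $l\notin B_i$. There are $V=(1-\varepsilon)tn'$ slots, which we also number $1,\dots,V$. Two slots $(i,l)$ and $(j,l')$ are *visible* to each other if $l\in B_j$ and $l'\in B_i$. This forces $i\ne j$.

**Lemma 2.** *There is a graph $\Gamma$ on the slots, of maximum degree at most $K^{16}$, whose edges are visible pairs, such that any two disjoint sets of $\varepsilon V$ slots are joined by an edge.*

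*Proof.* Let $\mathcal A$ and $\mathcal B$ be two such sets, and let $\mathcal A_l=\{i:(i,l)\in\mathcal A\}$. Call $l$ *heavy* for $\mathcal A$ if $|\mathcal A_l|\ge\varepsilon n'/4$. Since $|\mathcal A|\ge\varepsilon tn'/2$, at least $\varepsilon t/4$ positions are heavy.

Put $d_{\mathcal A}(l,l')=|\{i\in\mathcal A_l:l'\in B_i\}|$. The vectors $(\mathbf 1[l'\in B_i]-\varepsilon)_i$, one for each $l'$, are orthogonal and have squared norm at most $\varepsilon n'$. Bessel's inequality gives

$$\sum_{l'}\big(d_{\mathcal A}(l,l')-\varepsilon|\mathcal A_l|\big)^2\le\varepsilon n'|\mathcal A_l| .$$

So for heavy $l$, all but at most $16K^2$ positions $l'$ satisfy $d_{\mathcal A}(l,l')\ge\varepsilon|\mathcal A_l|/2\ge\varepsilon^2n'/8$. The same holds for $\mathcal B$.

Because $(\varepsilon t/4)^2>32K^2t$, some pair $(l,l')$ has both $d_{\mathcal A}(l,l')$ and $d_{\mathcal B}(l',l)$ at least $\varepsilon^2n'/8$. Hence there are at least $(\varepsilon^2n'/8)^2\ge V^2/K^{15}$ visible pairs between $\mathcal A$ and $\mathcal B$.

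Keep each visible pair independently with probability $2K^{15}/V$. The probability that some $\mathcal A,\mathcal B$ have no edge between them is at most $3^Ve^{-2V}$. By the Chernoff bound, the probability that some degree exceeds $K^{16}$ is at most $V2^{-K^{16}}$. These sum to less than $1$. ∎

### 3.3 A Nonnegative Polynomial

Put $\gamma=(2\Lambda)^{-V}/6$. We need a polynomial that is large at the origin, but can be made small by changing variables inside any given $3\varepsilon$ fraction of the slots.

**Lemma 3.** *There is a polynomial $\Phi(x_1,\dots,x_V)$ of degree at most $8$ in variables $x_v\in\mathbb R^b$, independent of $p$, such that:*

1. *each monomial involves at most one slot, or two slots adjacent in $\Gamma$;*
2. *$\Phi\ge\gamma$ everywhere, and $\Phi(0)=1+2\gamma$;*
3. *for each set $U$ of at least $3\varepsilon V$ slots, there is a Boolean point $\sigma^U$, zero outside $U$, with $\Phi(\sigma^U)=2\gamma$.*

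*Proof.* Use the coordinates of $x_v$ to represent two bits $\mathrm{on}_v$ and $\mathrm{root}_v$, a binary number $\mathrm{id}_v$, and, for each neighbor $u$, a difference $\mathrm{flow}_{vu}$ of two binary numbers. Each number gets $\lceil\log_2(V+1)\rceil$ bits, so $b$ coordinates suffice. All these quantities are linear forms in $x_v$.

Consider the following constraints, for all slots $v$ and all neighbors $u$ of $v$.

- **A.** $\mathrm{flow}_{vu}+\mathrm{flow}_{uv}=0$ and $(1-\mathrm{on}_v)\,\mathrm{flow}_{vu}=0$.
- **B.** $\sum_u\mathrm{flow}_{vu}-\varepsilon V\,\mathrm{root}_v+\mathrm{on}_v=0$.
- **C.** $\mathrm{on}_u\,\mathrm{on}_v(\mathrm{id}_u-\mathrm{id}_v)=0$ and $\mathrm{root}_v(\mathrm{id}_v-v)=0$.

Let $F=1-\sum_v\mathrm{root}_v+V\cdot(\text{sum of the squared left-hand sides})$. Then $F$ has degree at most $6$, satisfies item 1, and has $F(0)=1$.

We claim that $F\ge0$ at Boolean points. This is clear if a constraint fails, so suppose that all hold. By A and B, every root is on. Consider a component of the subgraph induced by the slots that are on. Summing B over it shows that its size is $\varepsilon V$ times its number of roots, and by C it has at most one root. Thus every component has exactly $\varepsilon V$ slots. By Lemma 2 there is at most one component, and hence at most one root. This proves the claim.

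Now let $|U|\ge3\varepsilon V$. If all components of $\Gamma[U]$ had fewer than $\varepsilon V$ slots, we could group them into two parts of at least $\varepsilon V$ slots each, contradicting Lemma 2. So $\Gamma[U]$ contains a tree on $\varepsilon V$ slots. Turn these slots on, choose a root, and use its number as their common id. Send from each parent to each child a flow equal to the size of the child's subtree, with the opposite flow in the reverse direction. Set everything else to zero. The resulting point $\sigma^U$ satisfies A–C, so $F(\sigma^U)=0$.

Finally, let $P$ be the sum of $(x(1-x))^4$ over all $bV$ coordinates $x$. On the closed set $\{F\le-\gamma\}$ we have $P>0$. The ratio $-F/P$ is continuous there and tends to $0$ at infinity, so it is bounded by some $\lambda>0$. Take $\Phi=F+2\gamma+\lambda P$. ∎

### 3.4 A Gadget of Bounded Dimension

A *gadget* on a finite set $Z$ consists of a random *row* $a$ and a function $g(a,z)\in\mathbb Z^b$, for $z\in Z$. All our gadgets take values in

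$$\mathcal J=\{\tau\in\mathbb Z^b:\|\tau\|_\infty\le X^4p^2\},\qquad |\mathcal J|\le J:=X^{4b+1}.$$

A *shift* is a vector $\delta\in\{0,T\}^b$. A function $\beta:Z\to\mathbb Z_{\ge0}$ is *admissible* if its total is at most $2^{T^2}$. We regard $\beta$ as a measure on $Z$.

**Definition 2.** A gadget is *$(L,\mu,\eta)$-smooth* if, for every admissible $\beta$, the row $a$ is good for $\beta$ with probability at least $1-\eta$. Here *good* means that for every $\tau$ there is a set $E_\tau\subseteq Z$ of size at most $\mu$ such that, for all shifts $\delta$,

$$\beta\{z\notin E_\tau: g(a,z)=\tau\}\le L\,\beta\{z:g(a,z)=\tau+\delta\}.$$

We begin with a gadget whose exceptional sets are only slightly smaller than $|Z|/J$. Let $Z_0$ be the field with $X^{8b+8}$ elements. Write $(1,z,\dots,z^{\ell-1})$ in coordinates over $\mathbb F_p$, and regard the result as an integer vector $u_z\in\{0,\dots,p-1\}^{r_0}$, where $r_0=\ell h(8b+8)$.

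Let $a$ be a $b\times r_0$ matrix of independent centered Gaussians of standard deviation $X^4$, each conditioned to have absolute value at most $X^4\sqrt p$. Let $g_0(a,z)$ be $au_z$ rounded coordinatewise to the nearest integer. Any sum of at most $k^2$ values of $g_0$ lies in $\mathcal J$.

**Lemma 4.** *The gadget $g_0$ is $(4,\,X^{4b+6},\,X^{4b+2-\ell})$-smooth.*

*Proof.* Fix $D\subseteq Z_0$, $\tau\in\mathcal J$ and a shift $\delta$. Let $\psi$ be the indicator of the unit cube centered at $\tau$, minus that of the unit cube centered at $\tau+\delta$. We bound the $\ell$th moment of $\Delta=\sum_{z\in D}\psi(au_z)$, at first without conditioning the Gaussians.

Any $\ell$ or fewer of the vectors $u_z$ are linearly independent modulo $p$, by the Vandermonde determinant, and hence also over $\mathbb R$. Their Gram matrix is integral, so its determinant is at least $1$. Its trace is at most $p^4$, so its least eigenvalue is at least $p^{-4\ell}$.

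The corresponding vectors $au_z$ therefore have the joint law of $Y_z+\rho G_z$, where $\rho=X^4p^{-2\ell}$ and the $G_z$ are independent standard Gaussian vectors, independent of the $Y_z$. The density of $\rho G_z$ has gradient $O(\rho^{-b-1})$. Given the $Y_z$, the variables $\psi(Y_z+\rho G_z)$ are thus independent, bounded by $1$ in absolute value, and of mean $O(T\rho^{-b-1})$.

Expand $\Delta^\ell$ as a sum over $\ell$-tuples. There are $O(|Z_0|^{e+(\ell-e)/2})$ tuples in which exactly $e$ elements occur once, and each has expectation $O((T\rho^{-b-1})^e)$. Since

$$|Z_0|\,T\rho^{-b-1}=TX^{4b+4.4}\qquad\text{and}\qquad |Z_0|^{1/2}=X^{4b+4},$$

we obtain $\mathbb E\Delta^\ell=O((TX^{4b+4.4})^\ell)$.

The conditioning event has probability at least $1/2$, and $\ell$ is even. So after conditioning, $\mathbb E\Delta^\ell\le X^{(4b+4.5)\ell}$. Markov's inequality gives $|\Delta|\le\mu_0:=X^{4b+5.5}$, except with probability $X^{-\ell}$.

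Apply this to all $\tau\in\mathcal J$, all shifts, and the sets $D_j=\{z:2^j\le\beta(z)<2^{j+1}\}$ for $0\le j\le T^2$. The total failure probability is at most $X^{4b+2-\ell}$.

Suppose that no failure occurs. Let $E_\tau$ be the union of those sets $D_j\cap\{g_0=\tau\}$ that have size at most $2\mu_0$. Then $|E_\tau|\le X^{4b+6}$. For every other $j$, the set $D_j\cap\{g_0=\tau+\delta\}$ has at least half as many elements as $D_j\cap\{g_0=\tau\}$, and so at least a quarter of its measure. ∎

Adding independent copies of a gadget lets us shift the sum by shifting any one summand.

**Lemma 5.** *Let $g$ be an $(L,\mu,\eta)$-smooth gadget on $Z$ with values in $\mathcal J$. Let $\chi:Z'\to Z^k$ satisfy $|\chi^{-1}(E_1\times\dots\times E_k)|\le\nu$ whenever all $|E_i|\le\mu$. Then, with independent rows $a_1,\dots,a_k$, the gadget*

$$g'(a,z)=\sum_{i=1}^k g(a_i,\chi_i(z))$$

*on $Z'$ is $(kL,\,J^k\nu,\,kJ^k\eta)$-smooth.*

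*Proof.* Fix an admissible $\beta$ on $Z'$. For $\vec\tau=(\tau_1,\dots,\tau_k)$, let $C_{\vec\tau}$ be the set of $z$ with $g(a_i,\chi_i(z))=\tau_i$ for all $i$. For $\vec\tau\in\mathcal J^k$ and each $i$, define

$$\beta_{i,\vec\tau}(y)=\beta\{z:\chi_i(z)=y,\ g(a_j,\chi_j(z))=\tau_j\text{ for all }j\ne i\}.$$

This function is admissible and does not depend on $a_i$. With probability at least $1-kJ^k\eta$, every $a_i$ is good for every $\beta_{i,\vec\tau}$. In that case let $E_{i,\vec\tau}$ be the exceptional set for the value $\tau_i$, and put

$$E=\bigcup_{\vec\tau\in\mathcal J^k}\chi^{-1}(E_{1,\vec\tau}\times\dots\times E_{k,\vec\tau}),\qquad |E|\le J^k\nu .$$

Each $z\in C_{\vec\tau}\setminus E$ has $\chi_i(z)\notin E_{i,\vec\tau}$ for some $i$. Therefore

$$\beta(C_{\vec\tau}\setminus E)\le L\sum_{i=1}^k\beta\big(C_{(\tau_1,\dots,\tau_i+\delta,\dots,\tau_k)}\big).$$

Sum over all $\vec\tau\in\mathcal J^k$ with $\sum_i\tau_i=\tau$. For each fixed $i$, the sets on the right are disjoint subsets of $\{g'=\tau+\delta\}$. So $E$ is a valid exceptional set for every $\tau$. ∎

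**Lemma 6.** *Let $r=k^2r_0$. There is a $(\Lambda,q^\varepsilon,q^{-K})$-smooth gadget $g$ on $Z=\{0,\dots,q-1\}$ with the following properties.*

1. *Its rows are $b\times r$ matrices with entries of absolute value at most $X^4\sqrt p$. There are vectors $u_z\in\{0,\dots,p-1\}^r$ with $\|g(a,z)-au_z\|_\infty\le k^2$ for all $a,z$.*
2. *For all $z$ and $\tau$, we have $\Pr[g(a,z)=0]\ge\Pr[g(a,z)=\tau]$ and $\Pr[g(a,z)=0]\ge q^{-\varepsilon}$.*

*Proof.* Apply Lemma 5 to $g_0$ and the identity map of $Z_1=Z_0^k$. The resulting gadget has exceptional sets of size at most

$$J^kX^{(4b+6)k}=|Z_1|X^{-k}.$$

A product of $k$ sets of this size has density at most $X^{-k^2}=1/q$ in $Z_1^k$. Put $\nu=|Z_1|$. Under a uniformly random map $\chi:Z\to Z_1^k$, such a product has $\nu$ or more preimages with probability at most $\binom q\nu q^{-\nu}\le1/\nu!$. There are at most $2^{k\nu}<\nu!$ products, so some $\chi$ meets the hypothesis of Lemma 5. Apply that lemma a second time to obtain $g$.

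The smoothness factor is $4k^2=\Lambda$. The exceptional sets have size at most $J^k\nu=X^{(12b+9)k}\le q^\varepsilon$. The failure probability is at most

$$(kJ^k)^2X^{4b+2-\ell}\le X^{k^2-\ell}\le q^{-K}.$$

The gadget $g$ is a sum of $k^2$ rounded matrix-vector products. Concatenating their matrices and their vectors gives item 1.

Symmetric unimodal laws, on $\mathbb R$ or on $\mathbb Z$, are mixtures of uniform laws on centered intervals, and are therefore closed under convolution. Rounding to the nearest integer also preserves symmetry and unimodality. The coordinates of $g(a,z)$ are thus independent, symmetric and unimodal. So $0$ is a most likely value, and its probability is at least $1/J\ge q^{-\varepsilon}$. ∎

### 3.5 The Rank Bound

From now on $g$, $Z$ and $u_z$ are those of Lemma 6. For independent rows $a=(a_1,\dots,a_V)$ and for $z\in Z^V$, define

$$M(a,z)=\Phi\big(a_1u_{z_1}/T,\ \dots,\ a_Vu_{z_V}/T\big).$$

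Then $\gamma\le M(a,z)\le X^{33}\le q$.

**Lemma 7.** $\operatorname{rank}_+M\ge q^{(1-7\varepsilon)V}+n^2$.

*Proof.* Write $G(a,z)=(g(a_v,z_v))_{v}$, and define

$$W(a,z)=\mathbf 1[G(a,z)=0]-\Lambda^V\sum_{|U|\ge3\varepsilon V}\mathbf 1[G(a,z)=T\sigma^U].$$

If $G(a,z)=T\sigma$, then the argument of $\Phi$ is within $k^2/T=o(1)$ of $\sigma$ in each coordinate. Since $\Phi$ does not depend on $p$, we have $M\ge1$ when $G=0$, and $M\le3\gamma$ when $G=T\sigma^U$. Item 2 of Lemma 6 now gives

$$\mathbb E_a\sum_zW(a,z)M(a,z)\ge\big(1-3\gamma(2\Lambda)^V\big)\sum_z\Pr[G(a,z)=0]\ge\tfrac12q^{(1-\varepsilon)V}. \tag{2}$$

We will show that every $C\subseteq Z^V$ satisfies

$$\mathbb E_a\Big(\sum_{z\in C}W(a,z)\Big)_+\le3^Vq^{5\varepsilon V}. \tag{3}$$

*Marking the slots.* Call $z\in C$ *alive at $v$* if $g(a_{v'},z_{v'})=0$ for all $v'\ge v$. For $v=V,V-1,\dots,1$, we mark slot $v$ of each such $z$ as free, exceptional or failed. For fixed $C$, this mark will depend only on $z$ and $a_v,\dots,a_V$.

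For $x\in Z^{v-1}$ and $U\subseteq\{v,\dots,V\}$, let $A_v(x,U)$ count the $z\in C$ that begin with $x$, are alive at $v$, and have $U$ as their set of free slots among $v,\dots,V$. The recursion starts from $A_{V+1}(x,\emptyset)=\mathbf 1[x\in C]$.

Suppose $z$ is alive at $v$, begins with $x\in Z^{v-1}$, and has free set $U'$ among the slots after $v$. Consider

$$\beta_{x,U'}(y)=A_{v+1}(xy,U'),\qquad y\in Z.$$

This function depends only on the rows after $a_v$. It is admissible because $q^V\le2^{T^2}$.

If $a_v$ is not good for $\beta_{x,U'}$, mark $v$ *failed*. Otherwise choose an exceptional set $E_0$ for the value $0$, by a fixed rule depending only on $\beta_{x,U'}$ and $g(a_v,\cdot)$. Mark $v$ *exceptional* if $z_v\in E_0$, and *free* if not.

*Strings with many free slots.* Let $U\subseteq\{v,\dots,V\}$, and let $\sigma_v,\dots,\sigma_V\in\{0,1\}^b$ be zero outside $U$. We claim that

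$$A_v(x,U)\le\Lambda^{V-v+1}\,\big|\{z\in C: z\text{ begins with }x,\ g(a_{v'},z_{v'})=T\sigma_{v'}\text{ for all }v'\ge v\}\big|. \tag{4}$$

This is trivial for $v=V+1$. For the inductive step, put $\beta=\beta_{x,U\setminus\{v\}}$. Then

$$A_v(x,U)\le\Lambda\,\beta\{y:g(a_v,y)=T\sigma_v\}.$$

Indeed, if $v\notin U$, then $\sigma_v=0$ and the inequality is immediate. If $v\in U$, then either $a_v$ is not good and the left side is zero, or the inequality is that of Definition 2. Applying the inductive hypothesis to each $\beta(y)$ proves (4).

Use (4) with $v=1$ and $\sigma=\sigma^U$, and sum over $|U|\ge3\varepsilon V$. It follows that $\sum_{z\in C}W(a,z)$ is at most the number of strings that are alive at $1$ and have fewer than $3\varepsilon V$ free slots.

*Strings with few free slots.* Fix one of the at most $3^V$ patterns of marks, with free set $U$ of size below $3\varepsilon V$. We bound the expected number of strings with this pattern.

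Suppose first that it has fewer than $\varepsilon V$ failed slots. Fix $a$, and choose $z_1,z_2,\dots$ in order. At an exceptional slot, the prefix and the pattern determine $E_0$, so there are at most $q^\varepsilon$ choices. There are fewer than $4\varepsilon V$ other slots. Hence at most $q^{5\varepsilon V}$ strings have this pattern.

Suppose instead that it has at least $\varepsilon V$ failed slots, and fix $z$. For each failed slot $v$, the pattern requires that $a_v$ is not good for $\beta_{x,U'}$, where $x=(z_1,\dots,z_{v-1})$ and $U'=U\cap\{v+1,\dots,V\}$. This event is determined by $a_v,\dots,a_V$, and has probability at most $q^{-K}$ given $a_{v+1},\dots,a_V$. Exposing the rows in reverse order shows that $z$ has the pattern with probability at most $q^{-K\varepsilon V}=q^{-V}$. The expected number of such strings is at most $1$. This proves (3).

*Conclusion.* Suppose that $M(a,z)=\sum_{j=1}^{R}\varphi_j(a)\psi_j(z)$ with nonnegative factors. Normalize so that $\max_z\psi_j(z)=1$; then $\varphi_j\le q$. Each $\psi_j$ is an average of indicators of its level sets. By (3) and convexity of the positive part, the left side of (2) is at most $R\,q\,3^Vq^{5\varepsilon V}$. Therefore

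$$R\ge \frac{q^{(1-6\varepsilon)V-1}}{2\cdot3^V}\ge q^{(1-7\varepsilon)V}+n^2,$$

since $\varepsilon V\ge2$. ∎

### 3.6 The Data Set

Write $\omega_i=\log_4(w_i/w_n)$. Let $\lfloor s\rceil$ be the largest integer $x$ with $x-\frac12<s$, which is an integer nearest to $s$.

For classes $i\ne j$ and an integer $x$, an example of *type $(i,j,x)$* has confidence $1$ in class $i$, confidence $4^x/2$ in class $j$, and confidence $0$ elsewhere. Under generic weights it is predicted as $i$ if $\lfloor\omega_i-\omega_j\rceil\ge x$, and as $j$ otherwise.

**Probes.** Put $Y=3(2q)^t$. A *probe* is a triple $(i,j,\phi)$, where $i$ is active, $j$ is another active class or the reference, and $\phi:\mathbb Z\to\{0,\dots,p^8\}$ vanishes outside $[-Y,Y]$. Its *value* at $w$ is $\phi(\lfloor\omega_i-\omega_j\rceil)$.

We implement a probe with two spare labels $y,y'$. For each $x$, include $|\phi(x)-\phi(x-1)|$ examples of type $(i,j,x)$. Label them $y$ if the difference is positive and $y'$ if it is negative. This takes $O(q^tp^8)$ examples. Provided that no other probe involving class $i$ uses these labels, the differences telescope:

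$$N(w)_{yi}-N(w)_{y'i}=\phi(\lfloor\omega_i-\omega_j\rceil). \tag{5}$$

**Codes.** Number the digit positions $1,\dots,t$. For $z\in Z^V$ and active $i$, put

$$\mathrm{code}_i(z)=3\sum_{l\notin B_i}z_{(i,l)}(2q)^{l-1},\qquad \mathrm{code}_n(z)=0 .$$

Representations in base $2q$ with digits in $(-q,q)$ are unique. If $(i,l)$ and $(j,l')$ are visible to each other, then digits $l$ and $l'$ of $(\mathrm{code}_i(z)-\mathrm{code}_j(z))/3$ are $z_{(i,l)}$ and $-z_{(j,l')}$. Hence any integer within $1$ of $\mathrm{code}_i(z)-\mathrm{code}_j(z)$ determines both symbols.

We include three kinds of probes. Each function $\phi$ is zero wherever it is not specified.

- **A.** For each active $i$, a probe $(i,n,\phi)$ with $\phi=1$ on the possible values of $\mathrm{code}_i$.
- **B.** For each slot $v$ of class $i$, and each monomial of degree at most $8$ in the coordinates of $u_{z_v}$, a probe $(i,n,\phi)$ with $\phi(\mathrm{code}_i(z))$ equal to that monomial. The constant monomial is included.
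- **C.** For each edge $vv'$ of $\Gamma$, joining classes $i$ and $j$, and each monomial of degree at most $8$ in the coordinates of $u_{z_v}$ and $u_{z_{v'}}$, a probe $(i,j,\phi)$. Here $\phi$ equals that monomial on the integers within $1$ of $\mathrm{code}_i(z)-\mathrm{code}_j(z)$.

An active class is involved in at most $D=1+t(K^{16}+1)(2r+1)^8$ probes. Color the probes greedily with $2D$ colors so that probes sharing an active class get different colors. Give each color its own two spare labels.

The number $D$ is a fixed polynomial in $K$. We choose the absolute constant $\alpha_0$ small enough that $4D\le\varepsilon n-1$ for large $n$, so there are enough spare labels. This choice also gives $t^2\le\varepsilon n$ and $2K^{15}\le V$, as used in Section 3.2.

The resulting data set has $m_0=O(q^tp^8)$ examples, and (5) holds for every probe.

*Proof of Theorem 1.* Let $p$ be the largest prime for which $q^{t+1}\le1/\xi$. Taking $\xi_n$ small makes $p$ as large as required. By Bertrand's postulate, $1/\xi\le q^{t+2}$.

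Fix $a$. By item 1 of Lemma 3, $M(a,z)$ is a linear combination of the monomials attached to the probes $P$ of kinds B and C. Its coefficients $\lambda_P(a)$ are $O((X^4\sqrt p)^8)$, so

$$p^8\sum_P|\lambda_P(a)|\le H:=X^{33}.$$

Writing $P(w)$ for the value of a probe, define

$$L_a(w)=\sum_{P\text{ of kind B or C}}\lambda_P(a)P(w)+2H\sum_{P\text{ of kind A}}\big(1-P(w)\big).$$

If some probe of kind A has value $0$, then $L_a(w)\ge H$. Otherwise there is $z$ with $\lfloor\omega_i\rceil=\mathrm{code}_i(z)$ for all active $i$. Each $\lfloor\omega_i-\omega_j\rceil$ is then within $1$ of the corresponding difference of codes, so $L_a(w)=M(a,z)$.

Thus $L_a(w)\ge\gamma$ for every generic $w$. Moreover, a vector $w_z$ with $\omega_i=\mathrm{code}_i(z)$ for all active $i$ is generic and satisfies $L_a(w_z)=M(a,z)$.

By (5), $L_a$ is an affine function of the off-diagonal entries of $N(w)$. Each entry is read by at most one probe, so the coefficients lie in $[-2H,2H]$. Spare classes are never predicted on these examples, so the off-diagonal entries always sum to $m_0$. Adding $2H$ to all off-diagonal coefficients and dividing by $4H$ therefore gives a cost matrix $c_a$ and a number $\theta_a$ with

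$$\langle c_a,N(w)\rangle-\theta_a=L_a(w)/(4H).$$

We have $m_0\le q^{t+1}\le m$. Repeat each example $\kappa=\lfloor m/m_0\rfloor\ge m/(2m_0)$ times. Then pad to exactly $m$ examples, using examples whose only positive confidence is in their own label. These never incur a cost. On the final data set,

$$\mathrm{OPT}(c_a)-\kappa\theta_a\ge\frac{\kappa\gamma}{4H}\ge\frac{\gamma m}{8Hm_0}\ge n^2\xi m,$$

because $Hm_0=o(q^{t+1})$ and $\xi\le q^{-t-1}$.

Lemma 1 now applies to the matrix $\kappa M/(4H)$. By Lemma 7, every formulation of error $\xi$ has size at least

$$q^{(1-7\varepsilon)V}\ge(1/\xi)^{(1-7\varepsilon)V/(t+2)}\ge(1/\xi)^{(1-11\varepsilon)n}.$$

The last step uses $V\ge(1-3\varepsilon)tn$ and $t/(t+2)\ge1-\varepsilon$. Since $11\varepsilon n\le22n^{1-\alpha_0}$, the theorem holds with $\alpha=\alpha_0/2$. ∎

## 4 A Constant-Class Formulation

The upper bound combines the breakpoints of Deng et al. (2006) with the standard count of cells in a hyperplane arrangement. We include it to show that Theorem 1 is nearly tight.

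Let $0\le\xi\le1$, with $1/0$ read as $\infty$. For each pair of classes $j<j'$, sort the numbers $\log(f_{ij'}/f_{ij})$ over the examples for which both confidences are positive. Keep every $d$th number, where $d=\lfloor\xi m/n^2\rfloor+1$. At most $\min(m,n^2/\xi)$ numbers are kept for each pair.

Each kept number $s$ defines a hyperplane $\log w_j-\log w_{j'}=s$. With $w_n=1$, these hyperplanes cut $\mathbb R^{n-1}$ into $O(\min(m,1/\xi)^{n-1})$ open cells. Choose one generic weight vector in each cell.

Any generic vector can be perturbed into an open cell without changing its predictions. If two generic vectors in one cell predict $j$ and $j'$ on an example, then that example's breakpoint lies strictly between their values of $\log(w_j/w_{j'})$. For each pair of classes, this happens on at most $d-1$ examples. The two costs therefore differ by at most $\xi m$, for every cost matrix.

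Let $Q$ be the simplex of probability distributions on the chosen vectors, and let $\pi$ give the expected confusion matrix. We have proved the following.

**Theorem 2.** *For fixed $n$ and $0\le\xi\le1$, every data set has a formulation of error $\xi$ and size $O(\min(m,1/\xi)^{n-1})$.*

## 5 Lists of Operating Points

The convex hull method stores a list of weight vectors containing an optimum for every cost matrix. Section 4 gives such a list of length $O(m^{n-1})$. A direct construction shows that little can be saved, even for moderate $n$.

**Theorem 3.** *Fix $n\ge4$, and let $L=\lfloor n/2\rfloor-1$. For all large $m$, some data set with $n$ classes and $m$ examples has*

$$\Omega\big(m^{(n-1)(1-2^{-L})}\big)$$

*confusion matrices, each of which is the unique optimal confusion matrix for some cost matrix.*

*Proof.* Let $A\ge2$ be an integer. Put $A_j=A^{2^j}$ and $Q_j=A^{2^j-1}$, so that $Q_{j+1}=A_jQ_j$. For integers $0\le x<Q_L$, let $G_j(x)=\lfloor x/Q_j\rfloor$, and note that $G_L=0$. For $0\le j<L$, define

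$$d_j=G_j-A_jG_{j+1},\qquad H_j=d_j^2+A_j^2G_{j+1}.$$

The numbers $d_j(x)\in\{0,\dots,A_j-1\}$ are the digits of $x$ in a mixed radix.

The $2L$ functions $G_j,H_j$ with $j<L$ vanish at $0$ and are nondecreasing. For $H_j$, this holds because $G_{j+1}$ increases whenever $d_j$ decreases. All of these functions are bounded by $AQ_L=A^{2^L}$, since $H_j<A_j^2Q_L/Q_{j+1}=AQ_L$.

For each class $i<n$, assign the functions distinct labels outside $\{i,n\}$. For each function $\phi$ and each $1\le x<Q_L$, include $\phi(x)-\phi(x-1)$ examples of type $(i,n,x)$ with the assigned label $y$. This uses at most $n^2A^{2^L}$ examples.

Let $x_i$ be $\lfloor\omega_i\rceil$ clipped to $[0,Q_L-1]$. Then $N(w)_{yi}=\phi(x_i)$. Since $G_0(x)=x$, the confusion matrices correspond bijectively to the $Q_L^{n-1}$ vectors $(x_1,\dots,x_{n-1})$.

For any such vector $x^*$, the function

$$\sum_{i<n}\ \sum_{j<L}\big(d_j(x_i)-d_j(x_i^*)\big)^2$$

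is minimized only at $x^*$. It is affine in the off-diagonal entries of $N(w)$, because $d_j$ and $d_j^2$ are linear combinations of the $G$'s and $H$'s. Those entries have a constant sum, so shifting and scaling the coefficients gives a cost matrix with the same unique minimizer.

Take the largest $A$ with $n^2A^{2^L}\le m$, and pad as in Section 3.6. Then $Q_L=\Omega(m^{1-2^{-L}})$, as required. ∎

With ten classes, for example, the worst-case length of the list is between $\Omega(m^{8.43})$ and $O(m^9)$.

## 6 Conclusions and Future Work

For a large fixed number of classes, the smallest linear program that reoptimizes a classifier for all cost matrices has worst-case size $m^{n-o(n)}$. Allowing a small additive error $\xi\ge1/m$ per example changes this to $(1/\xi)^{n-o(n)}$. In both cases, enumerating operating points already achieves the leading term of the exponent.

Theorem 1 concerns programs whose constraints are fixed before the costs are known. It does not bound the running time of general algorithms on a single cost matrix. Our constant $\alpha$ is very small and $n_0$ is very large, so of our two lower bounds only Theorem 3 is informative for practical numbers of classes. It remains open whether the loss $n^{1-\alpha}$ can be reduced to a constant, and whether the same exponent holds for semidefinite programs.

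## References

Bourke, C., Deng, K., Scott, S. D., Schapire, R. E., & Vinodchandran, N. V. (2008). On reoptimizing multi-class classifiers. *Machine Learning*, 71.

Braun, G., Fiorini, S., Pokutta, S., & Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63.

Deng, K., Bourke, C., Scott, S. D., Schapire, R. E., & Vinodchandran, N. V. (2006). *On reoptimizing multi-class classifiers* (Technical Report TR-UNL-CSE-2006-0017). University of Nebraska.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62.

Fiorini, S., Rothvoß, T., & Tiwary, H. R. (2012). Extended formulations for polygons. *Discrete & Computational Geometry*, 48.

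Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45.

Hatami, H., Hosseini, K., & Lovett, S. (2020). Sign rank vs discrepancy. *Computational Complexity Conference*.

Kwan, M., Sauermann, L., & Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375. arXiv:2006.08836.

Lachiche, N., & Flach, P. (2003). Improving accuracy and cost of two-class and multi-class probabilistic classifiers using ROC curves. *International Conference on Machine Learning*.

Narasimhan, H., Ramaswamy, H. G., Tavker, S. K., Khurana, D., Netrapalli, P., & Agarwal, S. (2022). Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

Padrol, A. (2016). Extension complexity of polytopes with few vertices or facets. *SIAM Journal on Discrete Mathematics*, 30.

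Pelleriti, N., & Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Provost, F., & Fawcett, T. (2001). Robust classification for imprecise environments. *Machine Learning*, 42.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, 106.

Rothvoß, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64.

Seymour, P. D., & Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58.

Srinivasan, A. (1999). *Note on the location of optimal classifiers in n-dimensional ROC space* (Technical Report PRG-TR-2-99). Oxford University Computing Laboratory.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43.
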